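# The Price of Each Factor in Difference-in-Differences Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a treatment effect can be learned in the factor model of Brown, Butts and Westerlund (2023) when the factors may be arbitrarily weak. There are $N$ units per group, $p$ pre-treatment periods, $k$ observables and at most $r$ factors. Units are sub-Gaussian with a known scale bound, and the weights that identify the counterfactual have a known norm bound. For each fixed $r$, all $p,k\ge r$ and $N\ge 4r+4$, I prove upper and lower bounds that match up to constants. Each additional factor changes the exponent. When $p\asymp k$, the minimax error is $p^{r/(2r+1)}/\sqrt N$, and it can be attained without knowing $r$. Confidence intervals that remain valid for any number of factors have the larger optimal length $p^{(2r+1)/(4r+4)}/\sqrt N$. This penalty is bounded exactly when $\max(p,k)\gtrsim\min(p,k)^{1+1/r}$. With unknown error variances, estimators that use only cross-sectional averages cannot improve on $\sqrt{\max(p,k)/N}$.

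## 1 Introduction

Interactive effects offer a way to estimate treatment effects when trends are not parallel, but the number of factors is rarely known. Brown, Butts and Westerlund (2023), henceforth BBW, avoid estimating it. Following Pesaran (2006), their C²ED² estimator replaces the factors by the control-group averages of all the observables. Their theory fixes the factors, the number of periods and the number of covariates, and lets $N$ grow.

Such a theory does not show what it costs to be ignorant of how many factors there are, or of which periods and observables carry them. I determine that cost. Assume sub-Gaussian units and bounded identifying weights, and put

$$
n=\min(p,k),\qquad \bar n=\max(p,k),\qquad h=(pk)^{1/4}.
$$

For each fixed $r$, the best worst-case accuracy, multiplied by $\sqrt N$, has the following order.

| Problem | Any $p,k\ge r$ | $p\asymp k$ |
|---|---|---|
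| Estimation, $r$ known or unknown | $\rho_r=h\max\{n^{-\frac1{4r}},(pk)^{-\frac1{8r+4}}\}$ | $p^{\frac r{2r+1}}$ |
| Intervals valid for any number of factors | $\rho_r^*=h\max\{n^{-\frac1{4r}},\bar n^{-\frac1{4r+4}}\}$ | $p^{\frac{2r+1}{4r+4}}$ |
| Estimation from group averages alone | $\bar n^{1/2}$ | $p^{1/2}$ |

C²ED² uses group averages alone. Its worst-case error can therefore be improved by a polynomial factor, and the first row says exactly how far.

The closest lower bounds are those of Zhu (2019), who considers a missing entry in a matrix with bounded entries. He shows that consistent estimation fails when the factor is below the spectral norm of the noise, and that intervals robust to a second weak factor cannot shrink. Yan and Wainwright (2024) and Bordino, Berrett and Klopp (2026) obtain optimality results above that spectral threshold. Hirshberg (2021) gives upper bounds for synthetic control that allow weak factors. Armstrong, Weidner and Zeleneev (2022) and Alexopoulos (2026) construct bias-aware intervals. The least favourable designs here lie *below* the spectral threshold. When $n$ is bounded, both rates reduce to $\bar n^{1/4}$, the counterpart of the many-instruments threshold of Mikusheva and Sun (2022). To my knowledge, the rank-dependent exponents and the exact price of an unknown $r$ are new.

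Several tools are borrowed. The first step of the estimator is a ridge version of split-sample instrumental variables (Angrist and Krueger, 1995). Unbiased estimation of matrix moments is used by Kong and Valiant (2018). Fitting a few atoms to noisy moments, with exponents that depend on the number of atoms, is familiar from mixture models (Wu and Yang, 2020). The lower bounds use the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Section 2 describes the model and Section 3 the procedure. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendix.

## 2 The model

There are $N$ never-treated units and $N$ treated units. Treatment occurs, without anticipation, in period $T=p+1$. The vector $z_{i,t}\in\mathbb R^k$ contains the outcome and $m=k-1$ covariates, which may respond to treatment. As in BBW, its untreated value satisfies

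$$
z_{i,t}(\infty)=\Lambda_i'f_t+e_{i,t},
$$

where $e_{i,t}$ has mean zero in each group. The factors are treated as nonrandom. The target $\Delta$ is the average effect of treatment on the treated (ATT) in period $T$.

Pair the $i$th control with the $i$th treated unit, and write $D_i=(A_i,a_i,b_i,y_i)$. Here $A_i\in\mathbb R^{p\times k}$ and $a_i\in\mathbb R^k$ hold the control's observables before and in period $T$. Similarly, $b_i\in\mathbb R^p$ and $y_i\in\mathbb R$ hold the treated unit's outcomes before and in period $T$.

Let $F=[f_1,\dots,f_p]'$. Let $\Lambda$ be the mean loading matrix of the controls and $\gamma$ the mean outcome loading of the treated. Then $\mathbb ED_i=(A,a,b,\psi+\Delta)$, where

$$
A=F\Lambda,\qquad a=\Lambda'f_T,\qquad b=F\gamma,\qquad \psi=f_T'\gamma .
$$

BBW's rank condition gives $\gamma=\Lambda\theta$ for some $\theta$. If $F$ has full column rank, then also $f_T=F'w$ for some $w$. It follows that

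$$
a=A'w,\qquad b=A\theta,\qquad \psi=w'A\theta. \tag{1}
$$

I call $M=(A,w,\theta)$ a *triple* and use (1) to define its $a$, $b$ and $\psi$. The problem is symmetric under the exchange of $(A,a,b,w,\theta)$ with $(A',b,a,\theta,w)$.

When BBW's second and third steps are substituted into their fourth, the estimated slopes cancel. With bars denoting averages, their estimator of the total ATT is

$$
\widehat\Delta_{\mathrm{C^2ED^2}}=\bar y-\bar a'(\bar A'\bar A)^{-1}\bar A'\bar b. \tag{2}
$$

## 3 The estimator

The counterfactual $\psi=a'A^+b$ involves a pseudoinverse, which is unstable when factors are weak. The procedure works instead with the moments

$$
\mu_{2l+2,0}=a'(A'A)^la,\qquad \mu_{2l+2,2}=b'(AA')^lb,\qquad \mu_{2l+3,1}=b'(AA')^lAa, \tag{3}
$$

for $l\ge0$. Thus $\mu_{d,\nu}(M)$ is a product of $d$ terms, $\nu$ of which are $b$.

Multiply the data by $\sqrt N/\sigma$, where $\sigma$ is the scale bound in Assumption 1 below. If $p>k$, make the exchange described above, so that $A$ is always $n\times\bar n$. Norms are Euclidean for vectors and spectral for matrices. The constants $K_0,K_1,\dots$ are chosen in the appendix and do not depend on $N$, $p$, $k$ or $r$.

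**Moment fitting procedure:**

1. Set aside two disjoint blocks of $\lfloor N/4\rfloor$ pairs. Let $H_1$ and $H_2$ be the block averages of the matrix that stacks $A_i$ on top of $a_i'$. Compute
$$
Q=\tfrac12(H_1H_2'+H_2H_1')+K_0h^2I,\qquad \widehat w=Q_{11}^{-1}Q_{12},\qquad S=hQ_{11}^{-1/2},
$$
where $Q_{11}$ is the leading $n\times n$ block of $Q$ and $Q_{12}$ is the adjacent column.

2. Transform each remaining pair to
$$
(A_i^\circ,a_i^\circ,b_i^\circ,y_i^\circ)=(SA_i,\ a_i-A_i'\widehat w,\ Sb_i,\ y_i-\widehat w'b_i).
$$
Let $\bar b^\circ$ and $\bar y^\circ$ be averages over these pairs, and put $\widehat B=\sqrt n+\|\bar b^\circ\|$.

3. For each $2\le d\le N/2$, form $d$ disjoint blocks of $\lfloor N/(2d)\rfloor$ transformed pairs. Compute $\widehat\mu_{d,\nu}$ from (3), using a different block average for each term.

4. Let $\mathcal C$ be the set of triples $M$ for which $\|w\|$, $\|\theta\|$ and $\|A\|/h$ are at most $K_1$, and
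$$
|\widehat\mu_{d,\nu}-\mu_{d,\nu}(M)|\le K_d\,h^{d-\nu}\widehat B^{\nu}/\sqrt n
$$
for all the moments in step 3. Choose $\widehat M\in\mathcal C$ whose matrix has the smallest rank, breaking ties by the smallest $\psi$, and set $\widehat\Delta=\bar y^\circ-\psi(\widehat M)$. Let $\widehat I$ be the convex hull of $\{\bar y^\circ-\psi(M):M\in\mathcal C\}$, extended by $K_1$ at both ends. Return both to the original scale.

If $Q_{11}$ is not positive definite or $\mathcal C$ is empty, report $\widehat\Delta=0$ and $\widehat I=\{0\}$.

Steps 1 and 2 shrink strong factors, which would otherwise make the higher moments very noisy. Step 3 uses independence across units to remove bias, so serial correlation and heteroskedasticity need not be modelled. The procedure does not use $r$, and it does not need BBW's condition $p>k$.

## 4 Minimax results

Fix an error probability $\delta\in(0,0.1]$ and known constants $\sigma>0$ and $L\ge1$.

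**Assumption 1.** The groups are independent, and units are i.i.d. within each group. With $D_i$ stacked as a vector, $\mathbb E\exp\{u'(D_i-\mathbb ED_i)\}\le\exp(\sigma^2\|u\|^2/2)$ for every $u$.

**Assumption 2.** There are $w$ and $\theta$ with $f_T=F'w$, $\gamma=\Lambda\theta$ and $\|w\|,\|\theta\|\le L$.

Assumption 1 permits dependence over time and across observables. The constant $\sigma$ covers variation in both the errors and the unit-level loadings.

Assumption 2 limits extrapolation but leaves the nonzero singular values of $A$ unrestricted. Convex weights satisfy it with $L=1$. Some such bound is needed: when $p=k=1$, we have $\psi=ab/A$, and the minimax error is infinite if $A$ can approach zero with $a$ and $b$ fixed.

Let $\mathcal P_r$ be the set of models that satisfy these assumptions with at most $r$ factors, and let $\mathcal P=\bigcup_r\mathcal P_r$. Define

$$
\mathcal E_r=\inf\Big\{t:\ \sup_{P\in\mathcal P_r}P(|\widetilde\Delta-\Delta|>t)\le\delta\ \text{ for some estimator }\widetilde\Delta\Big\}.
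$$

Below, $\asymp$ hides positive constants that depend only on $(r,L,\delta)$.

**Theorem 1.** *If $1\le r\le n$ and $N\ge4r+4$, then*

$$
\mathcal E_r\asymp\frac{\sigma\rho_r}{\sqrt N}.
$$

*The estimator $\widehat\Delta$ attains this order.*

When $r$ is known, Theorem 1 also gives a confidence interval whose length has this order. For unknown $r$, call an interval *honest* if it covers $\Delta$ with probability at least $1-\delta$ throughout $\mathcal P$. Define

$$
\mathcal L_r=\inf\Big\{t:\ \sup_{P\in\mathcal P_r}P(\operatorname{length}(I)>t)\le\delta\ \text{ for some honest }I\Big\}.
$$

**Theorem 2.** *If $1\le r\le n$ and $N\ge4r+4$, then*

$$
\mathcal L_r\asymp\frac{\sigma\rho_r^*}{\sqrt N}.
$$

*The interval $\widehat I$ is honest and attains this order for every such $r$. The lower bound holds even if coverage is required only on $\mathcal P_{r+1}$.*

Dividing the two rates gives the price of not knowing the number of factors.

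**Corollary 1.** *Under the same conditions,*

$$
\frac{\mathcal L_r}{\mathcal E_r}\asymp\max\Big\{1,\frac{n^{r+1}}{\bar n^{r}}\Big\}^{\frac1{4(r+1)(2r+1)}}.
$$

Both lower bounds use designs with i.i.d. normal errors of known variance in which BBW's rank condition holds. The covariates in these designs do not respond to treatment, so the lower bounds apply to the direct ATT as well.

The last result covers (2) and every other function of the same averages.

**Theorem 3.** *Restrict the estimators in the definition of $\mathcal E_r$ to functions of the group-by-period averages of $z_{i,t}$. For $1\le r\le n$, the resulting minimax error has order $\sigma\sqrt{\bar n/N}$.*

This lower bound uses the fact that the error variances are unknown. Since $\rho_r\le\bar n^{r/(2r+1)}$, the use of averages alone loses a factor of order at least $\bar n^{1/(4r+2)}$. For example, fix $\sigma$, $L$ and the number of covariates. Uniform consistency is then possible if and only if $p=o(N^2)$, whereas C²ED² requires $p=o(N)$.

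These are worst-case results. The rates increase with $p$ and $k$ because a weak factor can be spread over more entries. For fixed $p$ and $k$, all three are of order $N^{-1/2}$. When the dimensions grow, heterogeneous loadings on strong factors can make $\sigma$ grow too. The procedure establishes attainability, and I make no claim about the size of its constants or the computational cost of step 4.

## 5 An illustration

The case $r=1$ and $p=k$ gives the intuition for the exponents. Work on the scale of Section 3, where each average has noise of order one. For unknown unit vectors $u$ and $v$, let

$$
A=suv',\qquad a=sv,\qquad b=\pm su,
$$

so that $\psi=\pm s$. Principal components need $s\gtrsim p^{1/2}$ to locate the factor. The sign of $\psi$ is visible much earlier, because $b'Aa=\pm s^3$ can be estimated with noise of order $p$. This suggests the threshold $s\asymp p^{1/3}$.

Now take the positive sign and add a second factor. In orthonormal bases that start with $u$ and $v$, let

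$$
\widetilde A=s\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad a=b=\begin{pmatrix}s\\0\end{pmatrix}.
$$

The counterfactual falls to $s/2$, although the moments of degrees two and three are unchanged. The first discrepancy appears at degree four. It has size $s^4$, against noise of order $p^{3/2}$, which suggests the larger threshold $p^{3/8}$.

The appendix replaces this example by a chain of $r$ factors. Degree $2r+1$ then governs estimation, and degree $2r+2$ governs honest inference.

## 6 Conclusion

With sub-Gaussian units and bounded weights, the number of factors enters the exponent of the minimax error for the ATT. A point estimator can attain the optimal order without knowing that number. An honest interval can do so only when the number of pre-treatment periods and the number of observables are sufficiently far apart. With unknown error variances and growing dimensions, attaining these rates requires information that the group averages discard.

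## Appendix: Proofs

All quantities are on the scale of Section 3. Constants $C$ may change from line to line and never depend on $(N,p,k)$. Put $\kappa=hn^{-1/(4r)}$. Direct calculation gives

$$
\rho_r=\max\{\kappa,(\kappa^{2r}\sqrt n)^{1/(2r+1)}\},\qquad \rho_r^*=\max\{\kappa,(\kappa^{r}\sqrt n)^{1/(r+1)}\}. \tag{A.1}
$$

Since $\sqrt n\le h\le\sqrt{\bar n}$, we have $1\le\kappa\le\rho_r\le\rho_r^*\le h$.

### A.1 Upper bounds in Theorems 1 and 2

Conditionally on step 1, the transformed data have the means associated with the triple

$$
M^\circ=(A^\circ,w^\circ,\theta)=(SA,\ S^{-1}(w-\widehat w),\ \theta),
$$

and $\mathbb Ey_i^\circ=\Delta+\psi(M^\circ)$. The first two lemmas hold throughout $\mathcal P$, with constants that do not depend on $r$.

**Lemma A.1.** *For a suitable $K_0$, with probability at least $1-\delta/2$, the matrix $Q$ is positive definite, $\|S\|\le1$, $\|A^\circ\|\le\sqrt2h$, and $\|w^\circ\|+\|\widehat w\|\le C$.*

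*Proof.* Write $H_j=H+E_j$. The matrices $E_1$ and $E_2$ are independent and sub-Gaussian with variance proxy at most 8. A $d_1\times d_2$ matrix with this property has norm at most $C\sqrt{d_1+d_2}$ with probability at least $1-\delta/8$. This follows from a union bound over $1/4$-nets of the two unit spheres, which have at most $9^{d_1}$ and $9^{d_2}$ points.

Let the columns of $\Pi$ be an orthonormal basis of the row space of $H$. Apply the bound to $E_1\Pi$, $E_2\Pi$ and $E_2$. Apply it also, conditionally on $E_2$, to $E_1$ restricted to the row space of $E_2$. With probability at least $1-\delta/2$,

$$
\|E_j\Pi\|\le C\sqrt n,\qquad \|E_1E_2'\|\le C\sqrt{n\bar n}=Ch^2.
$$

On this event, every unit vector $v$ satisfies

$$
\big|v'H_1H_2'v-\|H'v\|^2\big|\le C\sqrt n\,\|H'v\|+Ch^2\le\tfrac12\|H'v\|^2+C_0h^2.
$$

Taking $K_0=C_0+1$ gives

$$
\tfrac12HH'+h^2I\preceq Q\preceq\tfrac32HH'+2K_0h^2I.
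$$

The left inequality yields the bounds on $S$ and $SA$. For $v=(w',-1)'$ we have $H'v=0$, so completing the square gives

$$
h^2\|w^\circ\|^2=(w-\widehat w)'Q_{11}(w-\widehat w)\le v'Qv\le2K_0h^2(L^2+1).
$$

Finally, $\widehat w=w-Sw^\circ$. ∎

**Lemma A.2.** *Let $B=\sqrt n+\|A^\circ\theta\|$. The constants $K_d$, $d\ge1$, can be chosen as functions of $(d,L,\delta)$ so that, with probability at least $1-\delta$,*

$$
M^\circ\in\mathcal C,\qquad \widehat B\le CB,\qquad |\bar y^\circ-\Delta-\psi(M^\circ)|\le K_1.
$$

*Proof.* Condition on an outcome of step 1 that satisfies Lemma A.1. Step 2 is then a linear map of bounded norm. Each block average used at degree $d$ therefore has covariance at most $C_dI$.

Group the terms of $\widehat\mu_{d,\nu}$ into independent consecutive pieces $U_1,\dots,U_J$. Of these, $\nu$ are block averages of $b_i^\circ$ or its transpose. The others have the form $X_1X_2'$, where each $X_j$ is a block average of $A_i^\circ$ or of $a_i^{\circ\prime}$. Every piece has at most $n$ rows and at most $n$ columns.

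For unit vectors $u$ and $v$, expanding around the means gives

$$
\operatorname{Var}(u'X_1X_2'v)\le C_d(h^2+\bar n)\le C_dh^4/n.
$$

For a piece of the first kind, the corresponding variance is at most $C_d\le C_dB^2/n$. Assign size $t_j=C_dB$ to pieces of the first kind and $t_j=C_dh^2$ to the others. Then

$$
\|\mathbb EU_j\|\le t_j,\qquad \operatorname{Var}(u'U_jv)\le t_j^2/n,\qquad \mathbb E\|U_j'u\|^2\le2t_j^2.
$$

The last bound follows from the first two by summing over coordinates. Now write

$$
\widehat\mu_{d,\nu}-\mu_{d,\nu}(M^\circ)=\sum_{j=1}^JU_1\cdots U_{j-1}(U_j-\mathbb EU_j)\,\mathbb EU_{j+1}\cdots\mathbb EU_J.
$$

By independence, each summand has second moment at most $2^J\prod_it_i^2/n$. The root mean squared error is thus at most $C_dh^{d-\nu}B^\nu/\sqrt n$.

Apply Chebyshev's inequality with failure probability $\delta2^{-d-3}$ for each moment. These probabilities sum to at most $\delta/8$. Since $\mathbb E\|\bar b^\circ-A^\circ\theta\|^2\le Cn$, we have $B/C\le\widehat B\le CB$ except with probability $\delta/8$. The variance of $\bar y^\circ$ is bounded, which gives the last assertion except with probability $\delta/8$. It remains to take the $K_d$ large enough. ∎

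The main step is the following deterministic result.

**Lemma A.3.** *Let $M$ and $\widetilde M$ be triples for which $\|w\|$, $\|\theta\|$ and $\|A\|/h$ are at most $K$. Suppose that $\operatorname{rank}A\le r$ and that, with $B=\sqrt n+\|b\|$,*

$$
|\mu_{d,\nu}(M)-\mu_{d,\nu}(\widetilde M)|\le Kh^{d-\nu}B^\nu/\sqrt n\qquad(2\le d\le2r+2).
$$

*Then, for a constant $C$ that depends only on $(r,K)$:*

*(a) $|\psi-\widetilde\psi|\le C\rho_r^*$;*

*(b) $|\psi-\widetilde\psi|\le C\rho_r$ if also $\operatorname{rank}\widetilde A\le r$.*

*Proof.* Fix $\tau\in[\kappa,h]$. Write the positive singular values of $A$ as $\tau x_j$. Let $w_j$ and $\theta_j$ be the coordinates of $w$ and $\theta$ along the corresponding left and right singular vectors. Call coordinate $j$ *large* if $x_j>1$ and *small* otherwise.

Let $(\nu_i)_{i\in\mathbb Z}$ be either of the two sequences that alternate between 0 and 1. Define

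$$
g_i=(x_j^iw_j)_j\ \text{ if }\nu_i=0,\qquad g_i=(x_j^i\theta_j)_j\ \text{ if }\nu_i=1,
$$

and define $\widetilde g_i$ from $\widetilde M$ in the same way. For $i\le0$, the large part of $g_i$ has norm at most $K$. For $i\ge0$, the same is true of the small part. Also,

$$
\langle g_i,g_l\rangle=\begin{cases}\psi/\tau,&i+l=1,\\ \tau^{-(i+l)}\mu_{i+l,\nu_i+\nu_l}(M),&i+l\ge2.\end{cases}
$$

For $2\le i+l\le2r+2$, the hypothesis becomes

$$
|\langle g_i,g_l\rangle-\langle\widetilde g_i,\widetilde g_l\rangle|\le K\omega_i\omega_l,\qquad \omega_i=n^{-1/4}(h/\tau)^i(B/h)^{\nu_i}. \tag{A.2}
$$

Since $B\le Ch$ and $\kappa\le\tau\le h$, the bound in (A.2) is at most $C(\kappa/\tau)^{2r}\le C$ whenever $i+l\le2r$.

*Part (a).* Begin with the sequence that has $\nu_{r+1}=1$. There are at most $r$ large coordinates, so a nontrivial relation $\sum_{i=1}^{r+1}c_ig_i=0$ holds on them. Normalize it so that $c_{i_0}=1=\max_i|c_i|$.

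Multiply coordinate $j$ of the relation by $x_j^{-r}$. This shows that the large part of $c_{r+1}(x_j\theta_j)_j$ has norm at most $rK$. Its small part has norm at most $K$. Since $\|(x_j\theta_j)_j\|=\|b\|/\tau$ and $|c_{r+1}|\le1$,

$$
|c_{r+1}|\le C\tau/\max(\tau,\|b\|). \tag{A.3}
$$

Next multiply coordinate $j$ of the original relation by $x_j^{1-i_0}$, and lower all indices by $i_0-1$. After relabelling, we have an alternating sequence for which

$$
\sum_{i=2-i_0}^{r+2-i_0}c_ig_i=0\ \text{ on the large coordinates},\qquad c_1=1,\quad |c_i|\le1.
$$

Use this sequence for both triples, and put

$$
R=\sum_{i\ge1}c_ig_i,\qquad \widetilde R=\sum_{i\ge1}c_i\widetilde g_i,\qquad \Omega=\sum_{i\ge1}|c_i|\omega_i.
$$

The small part of $R$ is bounded term by term. Its large part equals that of $-\sum_{i\le0}c_ig_i$. Hence $\|R\|\le C$, and (A.2) gives $\|\widetilde R\|^2\le C+K\Omega^2$.

For $i\le r$ we have $\omega_i\le C(\kappa/\tau)^r$. The index $r+1$ occurs only if $i_0=1$. In that case nothing was relabelled, so (A.3) applies and $\omega_{r+1}=(\kappa/\tau)^rB/\tau$. Therefore

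$$
\Omega\le C(\kappa/\tau)^r\{1+\sqrt n/\max(\tau,\|b\|)\}.
$$

Finally,

$$
\psi/\tau=\langle g_0,R\rangle-\sum_{i\ge2}c_i\langle g_0,g_i\rangle,
$$

and the same identity holds for $\widetilde M$. The two sums differ by at most $C$, because $i\le r+1\le2r$. Since $\|g_0\|,\|\widetilde g_0\|\le K$, we obtain

$$
|\psi-\widetilde\psi|\le C\tau\Big\{1+\Big(\frac\kappa\tau\Big)^r\frac{\sqrt n}{\max(\tau,\|b\|)}\Big\}. \tag{A.4}
$$

By (A.1), the choice $\tau=\rho_r^*$ proves (a).

*Part (b).* If $\|b\|\ge\sqrt n$, take $\tau=\kappa$ in (A.4). Otherwise $B\le2\sqrt n$, and we take $\tau=\rho_r$. For $i+l=2r+1$, the bound in (A.2) is then at most $2Kh^{2r}/\tau^{2r+1}\le2K$.

Let $G_{il}$ be the inner product of the large parts of $g_i$ and $g_l$, for $-r\le i\le r$ and $1-r\le l\le r+1$. Define $\widetilde G$ similarly. Both matrices have order $2r+1$ and rank at most $r$, so $G-\widetilde G$ is singular.

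Entries with $i+l\le0$ are at most $K^2$ in absolute value. Entries with $i+l\ge1$ differ from the full inner products by at most $K^2$. Since $i+l\le2r+1$ throughout, (A.2) gives

$$
G-\widetilde G=\frac{\psi-\widetilde\psi}{\tau}\,J+E,\qquad \|E\|\le C,
$$

where $J$ is the permutation matrix supported on $i+l=1$. Applying this identity to a unit null vector gives $|\psi-\widetilde\psi|\le C\tau$. ∎

On the event of Lemma A.2, $\widehat I$ contains $\Delta$, so the interval is honest. Now let $P\in\mathcal P_r$. Because $N\ge4r+4$, step 3 includes every degree up to $2r+2$. On the same event, Lemma A.3(a) applies to $M^\circ$ and each member of $\mathcal C$, so $\widehat I$ has length at most $C\rho_r^*$. Also, $\widehat M$ has rank at most $r$ because $M^\circ\in\mathcal C$. Lemma A.3(b) gives $|\widehat\Delta-\Delta|\le C\rho_r$. ∎

### A.2 Lower bound in Theorem 1

**Reduction.** Any triple with $\|w\|,\|\theta\|\le1$ can be realized with $\operatorname{rank}A$ factors. Take a full-rank factorization $A=F\Lambda$, and put $f_T=F'w$ and $\gamma=\Lambda\theta$. Give every control the loadings $\Lambda$. Give every treated unit the outcome loading $\gamma$ and zero covariate loadings. Set the slopes on the covariates to zero, leave the covariates unaffected by treatment, and take $\Delta=-\psi$. Let the errors be i.i.d. $N(0,\sigma^2)$ on the original scale.

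A sufficient statistic is then $(A,a,b)$ plus independent standard normal noise. This experiment is symmetric under transposition, so assume $p\le k$.

The next lemma is a form of the information percolation bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). A proof is included for completeness.

**Lemma A.4.** *Give the vertices of a finite graph independent uniform signs $\xi_u$. On each edge, observe $Y_{uv}=\sqrt{\pi_{uv}}\,\xi_u\xi_v$ plus independent standard normal noise. Then*

$$
\mathbb E\big[\mathbb E(\xi_x\xi_{x'}\mid Y)^2\big]\le\Pr(x\leftrightarrow x').
$$

*The right side is the probability that an open path joins $x$ and $x'$ when edges are opened independently with probabilities $\min(1,\pi_{uv})$.*

*Proof.* One edge at a time, replace $Y_{uv}$ by an observation that reveals $X=\xi_u\xi_v$ with probability $\min(1,\pi_{uv})$ and is otherwise blank. We show that the left side cannot decrease.

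Condition on all the other observations. The conditional mean of $\xi_x\xi_{x'}$ given $X$ is affine in $X$. It therefore suffices to compare $\operatorname{Var}\mathbb E(X\mid O)$ for the two possible observations $O$.

Let $t$ be the conditional probability that $X=1$. The replacement gives variance $4t(1-t)\min(1,\pi_{uv})$. With $\varphi_\pm$ the two normal densities, the original gives

$$
4t^2(1-t)^2\int\frac{(\varphi_+-\varphi_-)^2}{t\varphi_++(1-t)\varphi_-}\le4t(1-t)\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4t(1-t)\pi_{uv}.
$$

The first step uses $t(1-t)(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2\le t\varphi_++(1-t)\varphi_-$. The second integral equals $2(1-e^{-\pi_{uv}/2})$. The original variance is also at most $\operatorname{Var}X=4t(1-t)$, which completes the comparison.

After all replacements, the squared conditional mean is one if the vertices are joined by revealed edges, and zero otherwise. ∎

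**The design.** Put $r'=\min(r+1,n)$, $p_0=\lfloor p/r'\rfloor$ and $k_0=\lfloor k/r'\rfloor$. Regard the rows and columns of

$$
\begin{pmatrix}A&b\\a'&\psi\end{pmatrix}
$$

as vertices. Let $o$ be the last column and $o'$ the last row. Form disjoint layers

$$
V_0=\{o\},\ V_1,\dots,V_{2r},\ V_{2r+1}=\{o'\}.
$$

Each odd interior layer consists of $p_0$ rows, and each even interior layer consists of $k_0$ columns. Give all vertices independent uniform signs.

To *link* layers $V$ and $V'$ with weight $t$ means to set the entry for each $u\in V$ and $v\in V'$ equal to $t\xi_u\xi_v/\sqrt{|V||V'|}$. This creates edges with $\pi_{uv}=t^2/(|V||V'|)$. Link $V_j$ and $V_{j+1}$ with weight $s_j$, where

$$
s_0=s_{2r}=s/(3\sqrt r),\qquad s_1=\dots=s_{2r-1}=s.
$$

All other entries of $(A,a,b)$ are zero.

Let $\phi_j$ be the vector of signs on $V_j$, normalized to unit length. In these vectors, $A$ is an invertible $r\times r$ bidiagonal matrix. The equation $A\theta=b$ is solved by $\theta=\xi_o\sum_{i=1}^r\theta_i\phi_{2i}$, where

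$$
s_1\theta_1=s_0,\qquad s_{2i}\theta_i+s_{2i+1}\theta_{i+1}=0\quad(1\le i<r). \tag{A.5}
$$

Thus $|\theta_i|=1/(3\sqrt r)$ and $\|\theta\|\le1$. The same argument applies to $w$, so the model belongs to $\mathcal P_r$. Moreover,

$$
\psi=(-1)^{r-1}\xi_o\xi_{o'}\frac{s_0s_2\cdots s_{2r}}{s_1s_3\cdots s_{2r-1}},\qquad |\psi|=\frac{s}{9r}. \tag{A.6}
$$

**Counting paths.** Put $q=s^2/\sqrt{p_0k_0}$, so that $q\le(2r+2)(s/h)^2$. A simple path from $o$ to $o'$ has $l$ interior rows and $l$ interior columns, for some $l\ge r$. There are at most $2^{2l}$ sequences of layers, and at most $(p_0k_0)^l$ paths for each sequence. Each path is open with probability at most

$$
\min\Big(1,\frac{s^2}{p_0}\Big)\Big(\frac{s^2}{p_0k_0}\Big)^{2l-1}\frac{s^2}{k_0}.
$$

Consequently,

$$
\Pr(o\leftrightarrow o')\le\min(n,s^2)\sum_{l\ge r}(2q)^{2l}.
$$

By (A.1), $\min(n,\rho_r^2)(\rho_r/h)^{4r}=1$. Taking $s=c\rho_r$ with a sufficiently small $c=c(r)$ therefore makes the connection probability at most $1/16$.

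By Lemma A.4, every guess of $\xi_o\xi_{o'}$ is wrong with probability at least $(1-1/4)/2=3/8$. An estimate with error less than $|\psi|$ has the correct sign. Hence every estimator satisfies

$$
\sup_{P\in\mathcal P_r}P\{|\widetilde\Delta-\Delta|\ge c\rho_r/(9r)\}\ge3/8. \tag{A.7}
$$

This proves the lower bound. ∎

### A.3 Lower bound in Theorem 2

Apply (A.7) to the midpoint of an interval. Since $2\delta<3/8$, this gives a lower bound of order $\rho_r$ on the length. That suffices if $\rho_r^*=\rho_r$. It also suffices if $r=n$, since then $h\le2\kappa$. We may therefore assume that $r<n$ and $\rho_r^*=hk^{-1/(4r+4)}$. Use the preceding design with $s=c\rho_r^*$.

**Adding one factor.** Choose two unused layers $W_r$ and $W_{r+1}$, of the same types and sizes as $V_r$ and $V_{r+1}$. Add the links

$$
(V_r,W_{r+1}),\qquad (W_{r+1},W_r),\qquad (W_r,V_{r+1}),
$$

with weights $s$, $-s$ and $s$, respectively.

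In the equation $A\theta=b$, the new row layer forces the coefficient of the new column layer to equal that of the old middle column layer. Eliminating it leaves (A.5) with $s_r$ replaced by $2s$. The new matrix therefore has rank $r+1$, and all $r+1$ coefficients of $\theta$ are at most $2/(3\sqrt r)$ in absolute value. Hence $\|\theta\|\le1$, and likewise $\|w\|\le1$.

The new model belongs to $\mathcal P_{r+1}$. By the product formula in (A.6), $|\widetilde\psi|$ equals either $2|\psi|$ or $|\psi|/2$.

**Comparing the designs.** Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the old and new laws of the data, averaged over the signs. They have the same marginal law off the new edges. Under $\mathbb P$, the new edges carry independent standard normal noise.

Reveal the old edges first and then the new edges in a fixed order, changing the sign of the observations on the negative link. Let $\zeta_{uv}$ be the conditional mean of $\xi_u\xi_v$ under $\widetilde{\mathbb P}$ just before edge $uv$ is revealed. The conditional law of $Y_{uv}$ is a mixture of two normals. Its $\chi^2$ divergence from $N(0,1)$ is

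$$
\cosh\pi_{uv}-1+\zeta_{uv}^2\sinh\pi_{uv}\le\pi_{uv}^2+2\pi_{uv}\zeta_{uv}^2,
$$

where we use $\pi_{uv}\le q\le1$ for small $c$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and Lemma A.4 give

$$
\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le3q^2+2\sum_{uv\text{ new}}\pi_{uv}\Pr(u\leftrightarrow v\text{ without }uv). \tag{A.8}
$$

The sum is at most the total weight of the simple cycles with a marked new edge, where the weight of a cycle is the product of its $\pi$ values. Every layer has at most three neighbours, so there are at most $3^{2l}$ layer sequences for marked cycles of length $2l$. For one sequence, the total weight is at most $s^{4l}$ divided by the product of its $2l$ layer sizes. This is at most $k^jq^{2l}$ if the cycle contains $j$ of the vertices $o$ and $o'$.

Every such cycle meets a new layer. Both new layers are at distance at least $r+1$ from each of $o$ and $o'$, and those two vertices are at distance $2r+1$ from each other. Thus $l\ge r+1$ when $j=1$. When $j=2$, we have $2l\ge4r+3$, and hence $l\ge2r+2$. For $3q\le1/2$, (A.8) yields

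$$
\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le3q^2+4\big\{(3q)^4+k(3q)^{2r+2}+k^2(3q)^{4r+4}\big\}.
$$

Since $q\le(2r+2)c^2k^{-1/(2r+2)}$, a small $c=c(r)$ makes this at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Take any interval with coverage $1-\delta$ on $\mathcal P_{r+1}$. With $\mathbb P$-probability at least $1-2\delta-1/2>\delta$, it contains both a point of absolute value $|\psi|$ and a point of absolute value $|\widetilde\psi|$. Its length is then at least $|\psi|/2=c\rho_r^*/(18r)$. Since $\mathbb P$ is a mixture of members of $\mathcal P_r$, the same probability bound holds for one of them. ∎

### A.4 Proof of Theorem 3

For the upper bound, let $\widehat v$ minimize $\|\bar A'v-\bar a\|$ over $\|v\|\le L$. By the net bound used in Lemma A.1, the errors in $\bar A$, $\bar a$, $\bar b$ and $\bar y$ all have norm at most $C\sqrt{\bar n}$ with probability at least $1-\delta$. Comparison with $v=w$ then gives $\|A'\widehat v-a\|\le C\sqrt{\bar n}$. Hence

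$$
|\widehat v'\bar b-\psi|\le L\|\bar b-b\|+L\|A'\widehat v-a\|\le C\sqrt{\bar n},
$$

and $\bar y-\widehat v'\bar b$ attains the stated order.

The lower bound uses the nonidentification of normal errors-in-variables models (Reiersøl, 1950). By transposition, assume $p=\bar n$. Let $\iota$ be the first coordinate vector of $\mathbb R^k$, and put $a_0=\sqrt p/8$. For $(v,t)=(1/4,1)$ or $(1/2,1/2)$, draw $f\sim N(0,vI_p)$ and set

$$
A=f\iota',\qquad b=tf,\qquad a=a_0\iota.
$$

Then $\theta=t\iota$, $w=a_0f/\|f\|^2$ and $\psi=ta_0$.

Use the reduction in Section A.2 with two changes. The noise in the first column of $\bar A$ has variance $1-v$, and the noise in $\bar b$ has variance $1-t^2v$. After integrating over $f$, the pairs $(\bar A_{j1},\bar b_j)$ are i.i.d. centred normal with unit variances and covariance $1/4$ in both designs. All the group averages therefore have the same joint law under the two designs.

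The two ATTs differ by $a_0/2$. Under one of the designs, any function of the averages has error at least $a_0/4$ with probability at least $1/2$.

Assumption 2 holds whenever $\|f\|\ge a_0$. The complementary event has probability at most $\Pr(\chi_p^2<p/16)\le1/5$. For $p=1$ this follows from the bound on the normal density, and for $p\ge2$ from the Chernoff bound $(e^{15/16}/16)^{p/2}$. Some member of $\mathcal P_1$ therefore gives error at least $\sqrt p/32$ with probability at least $3/10>\delta$. ∎

## References

Abbe, E., and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Alexopoulos, A. (2026). Bias-robust causal inference for panel data. arXiv:2608.09837.

Angrist, J. D., and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

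Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bordino, A., T. B. Berrett and O. Klopp (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

Brown, N., K. Butts and J. Westerlund (2023). Simple difference-in-differences estimation in fixed-$T$ panels. arXiv:2301.11358.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Kong, W., and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Mikusheva, A., and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74.

Polyanskiy, Y., and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2. arXiv:1806.04195.

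Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Wu, Y., and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Yan, Y., and M. J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv preprint.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
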